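# Learning in the Prisoners' Dilemma with long but bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two players repeat a Prisoners' Dilemma, value each action by its average payoff in a bounded memory, and choose by a logistic rule. Roy (2006) stated that, for every finite cognitive bound, nearly rational play converges to cooperation in one class of dilemmas and to defection in a second, and left the other dilemmas unclassified. We determine the long run outcome for every symmetric Prisoners' Dilemma, every common belief about untried actions and every sufficiently large cognitive bound, apart from three boundary cases. The outcome is decided by comparing two explicit numbers. The classification covers the games left open and shows that both halves of the earlier statement are false in general.

**Keywords:** bounded memory, logistic quantal response learning, stochastic stability, long run outcomes.

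## 1. Introduction

Two neighbors share a lane, and every week each decides whether to sweep it or to free ride. Neither reasons about the other. Each recalls how sweeping and shirking have lately worked out, and usually does what has paid better. An option that has not been tried for a long time is judged by a guess. Will the lane be clean in the long run?

Roy (2006) formalizes such behavior as *bounded logistic quantal response learning*. Players remember as much of the recent past as a cognitive bound $\zeta$ permits, and respond to remembered average payoffs with precision $\lambda$. His main result, Propositions 5.1 and 5.2, concerns the limit $\lambda\to\infty$ in a Prisoners' Dilemma with payoffs $\alpha>\beta>\theta>\varepsilon$. For every finite $\zeta$, it predicts cooperation if $\alpha+\theta<2\beta$ and $\beta+\varepsilon>2\theta$, and defection if both inequalities are reversed. The two mixed cases are left open.

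Related learning rules have been studied by several authors. Huck and Sarin (2004) prove convergence in a different model of limited payoff memory. Waltman and Kaymak (2007) apply stochastic stability to Q-learning in the Prisoners' Dilemma. Dolgopolov (2024) obtains a closed form condition for cooperation between such learners, and Xu and Zhao (2026) show that Nash play is selected in a class of Bertrand-style games under uniform exploration. Hansen, Misra and Pai (2021) and Banchio and Mantegazza (2022) trace cooperation between independent learners to correlation in their actions. Douglas, Provost and Sundararajan (2026) develop this idea for learners who average over the entire past, and describe them by the counts of the four action profiles, as we do below. These results do not cover Roy's model, in which observations expire and their order matters.

We classify the long run outcomes of that model when memory is long. There is a cooperative regime and a defecting regime, and we compute the limiting costs $R_C$ and $R_D$ of leaving them. Theorem 5.1 shows that, for all large $\zeta$, the regime with the higher cost prevails. It applies to all four classes of dilemmas, to arbitrary common beliefs, and to a family of choice rules containing both of Roy's.

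The theorem also corrects the earlier prediction. In the game $(\alpha,\beta,\theta,\varepsilon)=(5,4,2,1)$, where cooperation is predicted, the long run frequency of mutual cooperation is zero for all large $\zeta$. In the game $(21,12,7,1)$, where defection is predicted, it is $1-1/\zeta$. Roy's proof needs the process with $\lambda=\infty$ to have a single recurrent class. In his two classes of games this holds for $\zeta=1$, so his Proposition 5.1 stands. It fails for long memories.

The main difficulty is that the process with $\lambda=\infty$ may have further cycles, which depend delicately on $\zeta$ and on the payoffs. We do not list them. We prove that all of them can be left at a cost bounded independently of $\zeta$, while the cost of reaching them from the two regimes tends to infinity. Comparing such costs is the radius–coradius idea of Ellison (2000), and we use the tree method of Freidlin and Wentzell (1984) and Young (1993). The work lies in the two estimates.

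Section 2 describes the model and Section 3 the two regimes. Section 4 proves the two estimates, and Section 5 the classification. Section 6 applies it to uniform beliefs, Section 7 discusses other beliefs, and Section 8 concludes.

## 2. The environment

The stage game is

| | $C$ | $D$ |
|---|---|---|
| $C$ | $\beta,\beta$ | $\varepsilon,\alpha$ |
| $D$ | $\alpha,\varepsilon$ | $\theta,\theta$ |

with $\alpha>\beta>\theta>\varepsilon>0$. Put
$$g=\frac{\alpha-\beta}{\beta-\theta},\qquad l=\frac{\theta-\varepsilon}{\beta-\theta}.$$
We call the profiles $CC,CD,DC,DD$ *letters*, writing player 1's action first.

### 2.1. Cognitive bounds

The complexity of a word is its length plus its number of distinct letters, minus one. A word is *admissible* if its complexity is at most $\zeta$. The *memory* at date $t$ is the longest admissible final segment of the play before date $t$. A *state* is the memory of some history of length at least $\zeta$.

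Let $a,b,c,d$ be the numbers of letters $CC,CD,DC,DD$ in the memory. We use throughout
$$x=a/l,\qquad y=d/g,\qquad m=\max(b,c),\qquad s=\min(b,c).$$
Player 1 has *loss count* $b$ and *gain count* $c$. Player 2 has loss count $c$ and gain count $b$.

### 2.2. Behavior rules

A player with loss count $i$ and gain count $j$ has perceived payoffs
$$\pi^C=\frac{a\beta+i\varepsilon}{a+i},\qquad \pi^D=\frac{j\alpha+d\theta}{j+d}.$$
If $a+i=0$ she uses $\pi^C=p$, and if $j+d=0$ she uses $\pi^D=q$. The numbers $p\in[\varepsilon,\beta]$ and $q\in[\theta,\alpha]$ represent the players' common beliefs about untried actions. Uniform beliefs give $p=(\beta+\varepsilon)/2$ and $q=(\alpha+\theta)/2$. We assume
$$p\ne\theta,\qquad q\ne\beta.$$

The players choose independently, each taking action $X$ with probability proportional to $\exp(\lambda\varphi(\pi^X))$. Here $\varphi$ is continuously differentiable on $[\varepsilon,\alpha]$, with $\varphi'>0$. Roy's power rule, his Eq. (6), is $\varphi=\log$. His exponential rule, Eq. (7), is $\varphi(u)=u$.

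All constants below may depend on the payoffs, on $p,q,\varphi$ and on previously chosen constants, but never on $\zeta$. The symbols $O(\cdot)$ and $o(1)$ follow this convention, with $o(1)$ referring to $\zeta\to\infty$.

## 3. Analysis of memory and of the limit process

**Lemma 3.1.**

*(i) The next state is the longest admissible final segment of the present state followed by the new letter.*

*(ii) A state has length between $\zeta-3$ and $\zeta$, and exactly $\zeta-3$ if it contains all four letters.*

*(iii) A step deletes at most two letters, and at most one if the new letter is already present.*

*Proof.* An inadmissible word stays inadmissible when extended, which gives (i). Every word of length at most $\zeta-3$ is admissible, which together with the definition gives (ii). Appending a letter raises complexity by at most two, and by one if the letter is present. Each deletion lowers it by at least one. This gives (iii). ∎

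The states therefore form a Markov chain. Any state can be reached from any other in exactly $\zeta$ steps, so the chain converges to a unique stationary distribution $\mu_\lambda$.

The *cost* of action $X$ to a player is $\max_Y\varphi(\pi^Y)-\varphi(\pi^X)$. The cost of a step is the sum of the two players' costs, and costs add along paths. A step of cost zero is *free*. The probability of a step of cost $\kappa$, multiplied by $e^{\lambda\kappa}$, has a finite positive limit as $\lambda\to\infty$. Thus the limit chain makes exactly the free steps. We call its recurrent classes simply *classes*.

Let $r(E,E')$ be the least cost of a path from class $E$ to class $E'$. Let $W(E)$ be the least total $r$-weight of a spanning tree on the classes, directed towards $E$. We use Theorem 4 of Young (1993): *as $\lambda\to\infty$, $\mu_\lambda$ converges to a stationary distribution $\mu_\infty$ of the limit chain, whose support is the union of the classes minimizing $W$.* The following balance identity is standard.

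**Lemma 3.2.** *For every nonempty proper set $\mathcal S$ of classes,*
$$\min_{E\in\mathcal S,\,E'\notin\mathcal S}\,[W(E)+r(E,E')]=\min_{E\in\mathcal S,\,E'\notin\mathcal S}\,[W(E')+r(E',E)].$$

*Proof.* On the $n$ classes, consider the chain with off-diagonal transition probabilities $e^{-\lambda r(E,E')}/n$. By the Markov chain tree formula (Freidlin and Wentzell, 1984, Chapter 6), its stationary weights are proportional to $e^{-\lambda W(E)}$, up to factors bounded away from zero and infinity. The flows out of and into $\mathcal S$ are equal. Compare their exponential rates. ∎

We next record how counts determine preferences. A bar denotes the normalization $\bar u=(u-\theta)/(\beta-\theta)$. For loss count $i$ and gain count $j$, when the denominators are nonzero,
$$\bar\pi^C=\frac{l(x-i)}{lx+i},\qquad \bar\pi^D=1+\frac{g(j-y)}{j+gy}.\tag{1}$$
The first expression is nondecreasing in $x$ and nonincreasing in $i$. The second is nondecreasing in $j$ and nonincreasing in $y$. In every state, $\bar\pi^C\le1$ and $\bar\pi^D\ge0$.

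Let $F_k=\bar\pi_k^C-\bar\pi_k^D$ for player $k$. The cost of her worse action lies between two positive constant multiples of $|F_k|$. For $a,d\ge1$, put $\nu=(1+g+l)/(gl)$ and
$$G_1=1-\frac bx-\frac cy-\nu\frac{bc}{xy},\qquad G_2=1-\frac cx-\frac by-\nu\frac{bc}{xy}.\tag{2}$$
Expanding (1) gives $F_1=G_1\,ad/((a+b)(c+d))$, and symmetrically for player 2. Hence $F_k$ has the sign of $G_k$, and $|F_k|\le|G_k|$. Moreover,
$$G_1-G_2=(c-b)\Big(\frac1x-\frac1y\Big).\tag{3}$$

Let $T$ be the map on states under which each player takes her better action, and $D$ at a tie. Its steps are free. Call a state *simple* if $a=0$ or $m=0$.

**Definition 3.1.** The *cooperative regime* $\mathcal C$ and the *defecting regime* $\mathcal D$ are the following sets of states.

- If $q<\beta$, $\mathcal C$ is the state produced by constant play of $CC$.
- If $q>\beta$, $\mathcal C$ consists of the states of the periodic play in which one $DD$ is followed by $\zeta-1$ letters $CC$.
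- If $p<\theta$, $\mathcal D$ is the state produced by constant play of $DD$.
- If $p>\theta$, $\mathcal D=\mathcal D_1\cup\dots\cup\mathcal D_{\zeta-2}$. Here $\mathcal D_k$ consists of the states of the play with period $\zeta-1$ that has $CD$ at date $0$, $DC$ at date $k$, and $DD$ in the rest of the period.

In the last case both players keep retrying cooperation, but never at the same date. We call $\mathcal C$, together with $\mathcal D$ or the sets $\mathcal D_k$, the *principal* classes.

**Lemma 3.3.** *For large $\zeta$, these sets are classes, and $T$ leads from every simple state to one of them. It leads to $\mathcal C$ if $a\ge1$ and $m=0$, and to $\mathcal D$ if $a=0$ and $m\ge1$. If $a=m=0$, it leads to $\mathcal C$ when $p>\theta$ and to $\mathcal D$ when $p<\theta$.*

*Proof.* If $m=0$ and $a,d\ge1$, both players compare $\beta$ with $\theta$. They cooperate until only $CC$ is remembered. They then go on cooperating if $q<\beta$. If $q>\beta$, they play one $DD$, which is remembered for $\zeta-1$ dates.

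Let $a=0$. If $p<\theta$, both players always defect. Suppose $p>\theta$. If $m=0$, they play $CC$ and the previous paragraph applies.

If $m\ge1$, a player who remembers cooperating has $\pi^C=\varepsilon$ and defects. So $a$ stays zero while $m\ge1$. A step to $m=0$ would append $DD$ and, by Lemma 3.1, start from $b+c=1$. But then one player has $\pi^C=p$ and $\pi^D=\theta+o(1)$, and she cooperates. Hence $m\ge1$ forever. After $\zeta$ steps we have $b,c\le1$, and each player cooperates exactly when she does not remember doing so.

Suppose player 1 then cooperates at date $t$. Words with three distinct letters are admissible exactly up to length $\zeta-2$. Player 2's previous $C$ is therefore forgotten by date $t+\zeta-2$, so she cooperates at a date $t+k$ with $1\le k\le\zeta-2$. Consequently player 1's $C$ is first forgotten at date $t+\zeta-1$. By symmetry, play follows $\mathcal D_k$.

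On all the resulting cycles preferences are strict, so the cycles are classes. ∎

Other classes can exist. Take $n\ge1$, $\zeta=5n+4$, $2<g<2+1/n$ and $2-1/(n+1)<l<2$. Along the periodic play $CC,CC,DC,DD,DD$, the counts $(a,c,d)$ are successively
$$(2n,n,2n+2),\ (2n+1,n,2n+1),\ (2n+2,n,2n),\ (2n+1,n+1,2n),\ (2n,n+1,2n+1).$$
By (1), every action in this cycle is strictly preferred.

## 4. Escape and confinement results

### 4.1. The principal classes can be reached at bounded cost

Put $K=2/l+2/g+1$. One step changes $x-y$ by at most $K$.

**Lemma 4.1.** *For large $\zeta$, a periodic orbit of $T$ without simple states has at least one of the following properties.*

*(A) It contains a state with $|x-y|\le K$ at which $T$ does not append $CC$.*

*(B) All its states satisfy $x\le y$.*

*Proof.* Suppose both fail. A step from $x>y$ to $x\le y$ would start with $|x-y|\le K$, and so would append $CC$. As $CC$ is already present, such a step neither lowers $a$ nor raises $d$. There is thus no such step, and $x>y$ on the whole orbit.

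We claim that $CD$ is appended only when $b>c$. If $b=c$, the players act alike. If $b<c$ and $d\ge1$, then $G_1<G_2$ by (3), so player 2 cooperates whenever player 1 does. If $b<c$ and $d=0$, then $\pi_1^D=\alpha$ and player 1 defects. This proves the claim. Symmetrically, $DC$ is appended only when $c>b$.

It follows that $s$ never increases, so it is constant on the orbit. By symmetry assume $b=s$ at some state. At such a state $CD$ is not appended, so $b=s$ persists. Thus $CD$ is never appended, and $b=0$ and $a,c\ge1$ throughout.

Player 1 now cooperates exactly when $y>c$. Both $CC$ and $DC$ are appended somewhere on the orbit, so some step leads from $y\le c$ to $y'>c'$. Player 1 defects in this step. Appending $DC$ neither lowers $c$ nor raises $d$, so the step appends $DD$.

If $d\ge1$ before this step, player 2's defection means $x\le c$. Then
$$y<x\le c\le c'+1<y'+1\le y+1/g+1,$$
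and (A) holds, a contradiction.

If $d=0$ before the step, the next state has a single $DD$, as its newest letter, and $c<y<x$. These inequalities persist, and $CC$ is played, as long as that $DD$ is remembered. Letters are deleted at most one at a time. When the $DD$ becomes the oldest letter we have $c=0$, again a contradiction. ∎

**Theorem 4.1.** *There is a constant $M_0$ such that, for large $\zeta$, a principal class can be reached from every state at cost at most $M_0$.*

*Proof.* By Lemma 3.3 it suffices to reach a simple state. Follow $T$. If no simple state is met, we enter an orbit as in Lemma 4.1. In case (A), let $h$ be the state named there. In case (B), $d\ge1$ throughout, and we let $h$ be a state of the orbit at which $DD$ is appended. We shall reach $a=0$ from $h$ without appending $CC$, so that $a$ never increases.

Put $K_1=K+6/l+6/g$. Choose $a_0\ge7$ so large that
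$$a>a_0\ \text{ and }\ x\le y+K_1\quad\text{imply}\quad d\ge \frac{ga}{2l}\ge7.\tag{4}$$

STEP 1. Once $a\le a_0$, we finish as follows. Append $CD$ and $DC$, each $\lfloor a_0/l\rfloor+1$ times, at bounded cost. These letters are remembered as long as $a\ge1$. During that time $b,c>x$, so $DD$ is free by (1). Append it until $a=0$. In the remaining steps we may therefore assume $a>a_0$.

STEP 2. Write $G=\max(G_1,G_2)$. At $h$ we have $G\le O(1/a)$. Indeed, in case (B) we have $G\le0$. In case (A), $\min(G_1,G_2)\le0$. If also $G>0$, then $b,c<\max(x,y)$ by (2), so (3) gives $G\le K/\min(x,y)$. Now use (4).

We also need the following observation.

(∗) *If two states with $a,d\ge1$ have counts differing by at most 6, and $G>0$ at the first, then $G$ at the first exceeds $G$ at the second by at most $O(1/\min(a,d))$.*

To see this, suppose $G=G_1$ at the first state. There $b/x$ and $c/y$ lie in $[0,1)$. These ratios change by $O(1/\min(a,d))$ between the two states, and $G_1$ is a fixed polynomial in them.

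Append $CD,DC,DD$ to $h$, at bounded cost. By (∗) and (4), for a suitable constant $K_2$,
$$x\le y+K_1,\qquad G\le K_2/a.\tag{5}$$
These three letters are remembered as long as $a\ge1$. So all four letters are present from now on, and each step deletes exactly the oldest letter, which we denote by $z$.

STEP 3. While $a>a_0$, apply the following rules. This takes at most $\zeta$ steps.

- **(R1)** If $G\le0$, append $DD$.
- **(R2)** If $G>0$ and $x>y$, append $z$ if $z\ne CC$, and $CD$ otherwise.
- **(R3)** If $G>0$ and $x\le y$, append $CD$ if $b<c$ and $DC$ if $c<b$. If $b=c$, append $z$ if $z\in\{CD,DC\}$, and $CD$ otherwise.

STEP 4. These rules preserve (5), provided $K_2$ is large enough. The count $d$ can fall only under (R3), after which $x\le y+1/g$. This gives the first inequality.

After (R1), the second inequality follows from (∗) and (4). For (R2) and (R3) it suffices to show that $G$ does not increase. There are three possibilities. The counts may be unchanged. A letter $CC$ or $DD$ may be replaced by $CD$ or $DC$, which raises neither $G_1$ nor $G_2$. Finally, under (R3), the strictly more frequent of $CD$ and $DC$ may be replaced by the other. For $x\le y$,
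$$G=1-\frac{b+c}{y}-s\Big(\frac1x-\frac1y\Big)-\nu\frac{bc}{xy}.$$
The last replacement fixes $x$, $y$ and $b+c$, and lowers neither $s$ nor $bc$. So it does not raise $G$.

STEP 5. We bound the cost. Steps (R1) are free.

At a step (R2), we have $b,c,y<x$, so $\zeta-3\le(l+2+g)x$. By (4), both $a$ and $d$ are at least a positive constant times $\zeta$. Also $0<G\le K_2/a$, and $|G_1-G_2|\le K_1/y$ by (3). Every letter thus costs $O(1/\zeta)$, and these steps cost $O(1)$ in total.

At a step (R3), the cooperating player has $G_k=G>0$ by (3), and pays nothing. The other player pays only if both $G_1$ and $G_2$ are positive. In that case $b,c<x$ and the cost is $O(1/a)$. Suppose there are $J\ge1$ such costly steps, and let $a_*$ be the value of $a$ at the last one. The letters appended in the earlier ones are still remembered then, so
$$J-1\le b+c<2a_*/l.$$
Since $a$ never increases, each of the $J$ steps costs $O(1/a_*)$. Their total cost is $O(1)$. ∎

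### 4.2. No other class can be reached at bounded cost

We follow a path of bounded cost through three phases: defection, cooperation, and the collapse of cooperation. Finite paths may always be continued by $T$.

**Lemma 4.2.** *Given $M$ and an integer $N_0\ge1$, there is an integer $N_1>N_0$ such that the following holds for large $\zeta$. A path of cost at most $M$ that starts with $m\le N_0$ has $m<N_1$ up to and including the first date, if any, at which $a>\zeta/2$.*

*Proof.* Fix $N_1$ for the moment. At states with $a\le\zeta/2$ and $m\le N_1$, both players have $\bar\pi^D=o(1)$. There is therefore $\delta_1>0$, independent of $N_1$, such that at these states, for large $\zeta$ and $1\le j\le N_1$:

(a) if a player's loss count is at least $j$ and $x\le j-\frac13$, then $C$ costs her at least $\delta_1/j$;

(b) if her loss count is at most $j$ and $x\ge j+\frac13$, then $D$ costs her at least $\delta_1/j$.

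Indeed, (1) gives $\bar\pi^C\le-l/(3(1+l)j)$ in (a), and $\bar\pi^C\ge l/(6(1+l)j)$ in (b).

Suppose $m$ first reaches $N_1$ at date $t^*$, with $a\le\zeta/2$ at all earlier dates. For $N_0\le j<N_1$, let $t_j$ be the last date before $t^*$ with $m\le j$. The step at $t_j$ appends $CD$ or $DC$. Its cooperator has loss count $j$, and its defector has loss count at most $j$. If it costs less than $\delta_1/j$, then $|x-j|<\frac13$ at $t_j$.

Suppose the steps at $t_j$ and $t_{j+1}$ both cost less than $\delta_1/(j+1)$. Then $x$ increases between these dates, so $CC$ is appended in between. At the first such occasion $x<j+\frac13$ and $m\ge j+1$, and by (a) the step costs at least $\delta_1/(j+1)$.

In every case, the steps at dates in $[t_j,t_{j+1}]$ cost at least $\delta_1/(j+1)$ together. Each date lies in at most two such intervals, so
$$2M\ge\delta_1\sum_{j=N_0}^{N_1-2}\frac1{j+1}.$$
Choose $N_1$ so that this is false. ∎

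**Lemma 4.3.** *Given $M$ and an integer $N_1\ge1$, there is $B\ge N_1$ such that the following holds for each integer $N>B$ and large $\zeta$. A path of cost at most $M$ that starts with $m\le N_1$ and $a>\zeta/2$ has $a\ge\zeta/3$ up to and including the first date, if any, at which $m=N$. At that date $s\le B$ and $d\le B$.*

*Proof.* At states with $a\ge\zeta/3$ and $m\le N$, both players have $\bar\pi^C=1-o(1)$. There is therefore $\delta_2>0$, independent of $N$, such that at these states, for large $\zeta$ and $0\le j\le N$:

(a) if a player's gain count is at least $j+1$ and $y\le j+\frac12$, then $C$ costs her at least $\delta_2/(j+1)$;

(b) if her gain count is at most $j$ and $y\ge j+\frac12$, then $D$ costs her at least $\delta_2/(j+1)$;

(c) if her gain count is at most $j$ and $y\ge2j+1$, then $D$ costs her at least $\delta_2$.

Indeed, by (1), $\bar\pi^D-1$ has the required sign. Its absolute value is at least $g/(2(1+g)(j+1))$ in (a) and (b), and at least $g/(1+2g)$ in (c).

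Put $n=\lfloor M/\delta_2\rfloor+1$, and stop the path when $m=N$. Initially $d<\zeta/2$. As long as $a\ge\zeta/3$, (c) allows fewer than $n$ letters $DD$ to be appended at states with $d\ge\zeta/2$. By induction on the date, $d\le\zeta/2+1+n$ and $a\ge\zeta/2-4-n-2N\ge\zeta/3$.

In a step that raises $s$ from $j$ to $j+1$, the cooperator has gain count at least $j+1$ and the defector has gain count $j$. By (a) or (b), the step costs at least $\delta_2/(j+1)$. As the harmonic series diverges, $s\le\bar s$ throughout, for an integer $\bar s\ge N_1+n$ independent of $N$. Put
$$B=\max\{\bar s,\ g(2\bar s+1)+1+n\}.$$

If $m$ reaches $N>B$, it rises from $j$ to $j+1$ for each of the $n$ values $j=N_1,\dots,N_1+n-1$. One of these steps costs less than $\delta_2$. Its defector has gain count $j$, so $y<2j+1\le2\bar s+1$ at that date, by (c). Every later $DD$ appended at $y\ge2\bar s+1$ costs at least $\delta_2$, by (c) applied to the player with gain count $s$. Hence $d\le B$ from then on. ∎

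Fix $\eta\in(0,1)$ with
$$(1+\eta)\frac{l}{l+g}<1-\eta.\tag{6}$$
By (1), there is $\delta>0$ with the following property, for $c\ge1$. If $c\ge(1+\eta)y$, then $C$ costs player 1 at least $\delta$. If $c\ge(1+\eta)x$, then $C$ costs player 2 at least $\delta$. Call a state *hostile* if
$$m\ge1\quad\text{and}\quad m\ge(1+\eta)\min(x,y).$$
At a hostile state, $CC$ costs at least $\delta$.

**Lemma 4.4.** *Given $M\ge0$ and $B$, the following holds for every sufficiently large integer $N$ and large $\zeta$. A path of cost at most $M$ that starts with $m=N$ and $s,d\le B$ is hostile up to and including the first date $\tau$ at which all its initial letters $CC$ have been forgotten.*

*Proof.* By symmetry, let $c=N$ initially. Let $\sigma$ be the first date with $c>(1-\eta)x$. For large $\zeta$ it is not the initial date.

STEP 1. Put $\gamma=l\eta/(2(l+1-\eta))$. By (1), $\bar\pi_2^C\ge2\gamma$ whenever $1\le c\le(1-\eta)x$. Put $B_1=B+M/\delta$. Choose $B_2\ge\max(B,1)$ so that $b\le B_1$ and $d\ge B_2$ imply $\bar\pi_2^D\le\gamma$. When both estimates hold, $D$ costs player 2 at least a constant $\delta'>0$. Put
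$$B_3=B_2+1+M/\delta',\qquad B_4=(1+\eta)B_3/g+1,$$
and take $N\ge3+M/\delta+B_1+B_3+B_4$.

We claim that, up to and including date $\sigma$,
$$b\le B_1,\qquad d\le B_3,\qquad c\ge B_4.\tag{7}$$
Suppose this holds at all earlier dates. Then each $C$ of player 1 has cost at least $\delta$, so she has cooperated at most $M/\delta$ times. Hence $b\le B_1$ and $a\le\zeta-N+M/\delta$. Each $DD$ appended at $d\ge B_2$ has cost at least $\delta'$, so $d\le B_3$. Finally, $c\ge\zeta-3-a-b-d\ge B_4$. This proves (7), and states satisfying (7) are hostile.

STEP 2. We have $\sigma<\tau$. Otherwise $a\le M/\delta$ at $\tau$, so $a=O(1)$ and $c=\zeta-O(1)$ at $\tau-1$, which forces $\sigma\le\tau-1$.

At $\sigma$ we have $c=(1-\eta)x+O(1)$ and $a+c=\zeta+O(1)$. Thus $c=(1-\eta)\xi+O(1)$, where $\xi=\zeta/(l+1-\eta)$. All letters deleted up to $\tau$, except possibly one, are initial letters. At most $N+1$ of them are $DC$. Therefore, from $\sigma$ to $\tau$,
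$$c\ge(1-\eta)\xi-O(1),\qquad (l+g)\min(x,y)\le a+d\le\zeta-c\le l\xi+O(1).$$
By (6), these states are hostile for large $\zeta$. ∎

**Theorem 4.2.** *For every $M$ and all large $\zeta$, no path of cost at most $M$ leads from a principal class to a class that is not principal.*

*Proof.* Choose an integer $N_0\ge\max\{1,(1+\eta)M/(\delta l)\}$. Then choose $N_1$, $B$ and $N>B$ by Lemmas 4.2, 4.3 and 4.4, in this order, and let $\zeta$ be large.

Suppose such a path exists, and continue it forever by $T$. The continuation stays in the non-principal class, so by Lemma 3.3 it has no simple state. Principal states have $m\le1\le N_0$. We may thus divide the whole path into successive phases, any of which may last forever.

1. Starting from $m\le N_0$, wait until $a>\zeta/2$. By Lemma 4.2, $m<N_1$ throughout.
2. Wait until $m=N$. By Lemma 4.3, we then have $s,d\le B$.
3. Wait until the date $\tau$ of Lemma 4.4, and then until $m\le N_0$. Return to phase 1.

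Every step in phase 3 starts from a hostile state. Up to $\tau$ this is Lemma 4.4. From $\tau$ on we argue by induction. All remembered letters $CC$ were appended during this phase, each at cost at least $\delta$. So $a\le M/\delta$, and $m>N_0$ makes the state hostile.

Hence $T$ never appends $CC$ in phase 3. If a phase 3 began during the continuation, or lasted forever, the continuation would reach $a=0$. This is impossible, so the path eventually stays in phases 1 and 2. We obtain a periodic orbit of $T$ without simple states on which $m\le N$. Apply Lemma 4.1 to it.

In case (A), both $a$ and $d$ are of order $\zeta$ at the state in question. So $F_1$ and $F_2$ are $1-o(1)$ and $T$ appends $CC$, a contradiction.

In case (B), $d$ is of order $\zeta$, so $\bar\pi^D=o(1)$ for both players throughout. Since $a\ge1$ on the orbit, $CC$ is appended somewhere, and there $x>m$ by (1). Conversely, whenever $x>m$, both players have
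$$\bar\pi^C\ge\min_{0\le i\le N}\frac{\lfloor li\rfloor+1-li}{\lfloor li\rfloor+1+i}>0.$$
This bound does not depend on $\zeta$, so $T$ appends $CC$, which preserves $x>m$. Thus $CC$ is played forever and $m$ becomes zero, a contradiction. ∎

## 5. Long run outcomes in the Prisoners' Dilemma

Put $v_j=(j\alpha+\theta)/(j+1)$, and define
$$R_C=\begin{cases}\varphi(\beta)-\varphi(q),&q<\beta,\\[4pt] \displaystyle\sum_{j\ge0}\min\big\{\varphi(q)-\varphi(\beta),\ [\varphi(\beta)-\varphi(v_j)]^+\big\},&q>\beta,\end{cases}\tag{8}$$
$$R_D=\begin{cases}2[\varphi(\theta)-\varphi(p)],&p<\theta,\\[4pt] \min\big\{2[\varphi(p)-\varphi(\theta)],\ \varphi(\theta)-\varphi(\varepsilon)\big\},&p>\theta.\end{cases}\tag{9}$$
Only the terms with $j<1/g$ contribute to the sum in (8).

**Lemma 5.1.** *The least cost of a path from $\mathcal C$ to $\mathcal D$ is $R_C+o(1)$.*

*Proof.* Take $N>1/g+1$ as in Lemma 4.4, with $M=0$ and $B=1$. From a state with $b=0$, $c=N$ and $d\le1$, the map $T$ stays hostile until $\tau$ and appends no $CC$. It reaches $a=0$ and $m\ge1$, and then $\mathcal D$. For the upper bound it suffices to reach such a state.

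Let $q<\beta$. Leaving $\mathcal C$ costs at least $\varphi(\beta)-\varphi(q)$, and appending $DC$ costs exactly that. The next $N-1$ letters $DC$ are free, since $\pi_1^D=\alpha$ and $\pi_2^C=\beta-o(1)>q=\pi_2^D$.

Let $q>\beta$. The indices with $\varphi(\beta)-\varphi(v_j)>\varphi(q)-\varphi(\beta)$ form an initial segment $0\le j<J$, possibly empty. Start from the state of $\mathcal C$ that contains only $CC$. Append $DC$ $J$ times. Each time player 1 pays nothing and player 2 pays $\varphi(q)-\varphi(\beta)+o(1)$. Append one $DD$, which is free. Then append $DC$ until $c=N$. Player 2 now pays nothing, and at $c=j$ player 1 pays $[\varphi(\beta)-\varphi(v_j)]^+$. The total is $R_C+o(1)$.

For the lower bound when $q>\beta$, consider a path to $\mathcal D$ of cost at most $R_C+1$. Apply Lemma 4.3 with $N_1=1$ and an integer $N>\max(B,1/g+1)$. Since $a=0$ on $\mathcal D$, the count $m$ must reach $N$, and until then both players have $\pi^C=\beta-o(1)$. For each $j<1/g$ there is a step raising $m$ from $j$ to $j+1$, say by appending $DC$ at $c=j$. If $d=0$, then $\pi_2^D\ge q$, and player 2 pays at least $\varphi(q)-\varphi(\beta)$. If $d\ge1$, then $\pi_1^D\le v_j$, and player 1 pays at least $\varphi(\beta)-\varphi(v_j)-o(1)$. Sum over $j$. ∎

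Write $w_C=W(\mathcal C)$, and let $w_D$ be the least value of $W$ on the classes contained in $\mathcal D$.

**Lemma 5.2.** $\displaystyle\min_{E\subseteq\mathcal D}\,[W(E)+r(E,\mathcal C)]=w_D+R_D+o(1).$

*Proof.* On a path from $\mathcal D$ to $\mathcal C$, the first $CC$ is appended at a state with $a=0$. There both players have $\pi^C\in\{\varepsilon,p\}$ and $\pi^D\ge\theta$. If $p<\theta$, this step costs at least $R_D$. Appending $CC$ to the state $\mathcal D$ costs exactly $R_D$ and leads freely to $\mathcal C$, which settles this case.

Let $p>\theta$. Put $\kappa_1=\varphi(\theta)-\varphi(\varepsilon)$ and $\kappa_2=\varphi(p)-\varphi(\theta)$.

STEP 1. We show that $r(\mathcal D_k,\mathcal C)\ge R_D-o(1)$, uniformly in $k$. Extend the path backwards, freely, around the cycle $\mathcal D_k$. If $m\ge1$ when the first $CC$ is appended, that step costs at least $\kappa_1$.

Otherwise, let $t$ be the date of the last preceding letter other than $DD$, say $DC$. It is remembered through date $t+\zeta-1$, so $DD$ is played at dates $t+\zeta-2$ and $t+\zeta-1$. At these two dates no $CD$ is remembered, since that would require three distinct letters and length at least $\zeta-1$. Player 1 thus has $\pi^C=p$ and $\pi^D=\theta+o(1)$, and pays $\kappa_2-o(1)$ twice.

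STEP 2. We show that $r(\mathcal D_1,\mathcal C)\le R_D$. Use the dates of Definition 3.1. At date $\zeta-1$, the memory is the $DC$ of date 1 followed by letters $DD$, and player 1 prefers $C$. If player 2 also cooperates, she pays $\kappa_1$, and the next state has $a=1$ and $m=0$. Alternatively, player 1 can defect at dates $\zeta-1$ and $\zeta$, paying at most $2\kappa_2$, after which $a=m=0$. In both cases $T$ leads to $\mathcal C$.

STEP 3. It remains to show that $W(\mathcal D_1)\le w_D+o(1)$. On any $\mathcal D_k$, a mistaken $C$ costs at least $\kappa_1$, and a mistaken $D$ costs exactly
$$\kappa_3=\varphi(p)-\varphi\Big(\theta+\frac{\alpha-\theta}{\zeta-2}\Big).$$
Lemma 3.2 with $\mathcal S=\{\mathcal D_j\}$ gives, for $k\ne j$,
$$W(\mathcal D_j)+\min(\kappa_1,\kappa_3)\le W(\mathcal D_k)+r(\mathcal D_k,\mathcal D_j).\tag{10}$$

Let $k\ge2$. If $\kappa_3\le\kappa_1$, let player 1 defect at date $\zeta-1$ on $\mathcal D_k$, at cost $\kappa_3$. She then cooperates at date $\zeta$, and player 2 at date $\zeta+k-1$. So $r(\mathcal D_k,\mathcal D_{k-1})\le\kappa_3$, and (10) gives $W(\mathcal D_{k-1})\le W(\mathcal D_k)$. Hence $W(\mathcal D_1)=w_D$.

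If $\kappa_1<\kappa_3$, let player 2 cooperate at date 1 on $\mathcal D_k$, at cost $\kappa_1+o(1)$ uniformly in $k$. The players next cooperate at dates $\zeta-1$ and $\zeta$ respectively, so play enters $\mathcal D_1$. Now (10) gives $W(\mathcal D_1)\le W(\mathcal D_k)+o(1)$. ∎

We can now prove the main result.

**Theorem 5.1.** *Consider any Prisoners' Dilemma, choice rule $\varphi$ and beliefs $p\ne\theta$, $q\ne\beta$ as in Section 2. Suppose $R_C\ne R_D$. There is $\zeta_0$ such that, for every $\zeta\ge\zeta_0$:*

*(i) if $R_C>R_D$, then $\lim_{\lambda\to\infty}\mu_\lambda(\mathcal C)=1$;*

*(ii) if $R_C<R_D$, then $\lim_{\lambda\to\infty}\mu_\lambda(\mathcal D)=1$.*

*Proof.* Put $w=\min(w_C,w_D)$ and $R=R_C+R_D+1$. Take $M_0$ from Theorem 4.1, and apply Theorem 4.2 with $M=M_0+R$.

Suppose $E$ is a non-principal class. Apply Lemma 3.2 to the set of principal classes. Its left side exceeds $w+M_0+R$, and its right side is at most $W(E)+M_0$. Therefore
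$$W(E)>w+R.\tag{11}$$

Next apply Lemma 3.2 to $\{\mathcal C\}$. By Lemma 5.1 and Theorem 4.2, the left side is $w_C+R_C+o(1)$. By Lemma 5.2 and (11), the right side is the minimum of $w_D+R_D+o(1)$ and of terms exceeding $w+R$. At least one of $w_C+R_C$ and $w_D+R_D$ is at most $w+R-1$. For large $\zeta$, the common value of the two sides is therefore below $w+R$, and
$$w_D-w_C=R_C-R_D+o(1).$$
Together with (11), this shows that $W$ is minimized only at $\mathcal C$ in case (i), and only within $\mathcal D$ in case (ii). Young's theorem completes the proof. ∎

**Corollary 5.1.** *For $\zeta\ge\zeta_0$, the long run frequencies of the four profiles have the following limits as $\lambda\to\infty$.*

| Case | $CC$ | $CD$ and $DC$, each | $DD$ |
|---|---|---|---|
| $R_C>R_D$, $q<\beta$ | $1$ | $0$ | $0$ |
| $R_C>R_D$, $q>\beta$ | $1-1/\zeta$ | $0$ | $1/\zeta$ |
| $R_C<R_D$, $p<\theta$ | $0$ | $0$ | $1$ |
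| $R_C<R_D$, $p>\theta$ | $0$ | $1/(\zeta-1)$ | $1-2/(\zeta-1)$ |

*Proof.* By the ergodic theorem, the frequency of a profile is the $\mu_\lambda$-probability that it is the newest letter. Since $\mu_\infty$ is stationary for the limit chain, it is uniform on each cycle in its support. Now read the frequencies from Definition 3.1. ∎

## 6. Application to uniform beliefs

With uniform beliefs, $q<\beta$ means $g<1$, and $p>\theta$ means $l<1$. Also $v_1=q$, so the sum in (8) has a single nonzero term. Substitution into (8) and (9) gives the following.

**Corollary 6.1.** *Take uniform beliefs and the exponential rule, with $g,l\ne1$. For all large $\zeta$, the cooperative regime prevails if*
$$\min\Big\{\frac{|g-1|}2,\ 1\Big\}>\min\{|l-1|,\ l\},$$
*and the defecting regime prevails if the reverse strict inequality holds.*

Apart from cases of equality, the comparison with Roy (2006) is as follows.

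| Games | Earlier prediction | Cooperation prevails exactly when |
|---|---|---|
| $g<1$, $l<1$ | cooperation | $g<\lvert 2l-1\rvert$ |
| $g>1$, $l>1$ | defection | $l<2$ and $g>2l-1$ |
| $g<1<l$ | none | $g+2l<3$ |
| $l<1<g$ | none | $g>2-\lvert 2l-1\rvert$ |

The earlier prediction of cooperation thus fails on half of its region, measured by area in the $(g,l)$ plane.

The examples of the Introduction work for both choice rules.

- For $(\alpha,\beta,\theta,\varepsilon)=(5,4,2,1)$ we have $g=l=1/2$. The pair $(R_C,R_D)$ is $(1/2,\,1)$ under the exponential rule and $(\log\frac87,\,\log\frac{25}{16})$ under the power rule. Defection prevails.
- For $(21,12,7,1)$ we have $g=9/5$ and $l=6/5$. The pairs are $(2,\,1)$ and $(\log\frac76,\,\log\frac{196}{169})$. Cooperation prevails.

The second example contradicts part (ii) of Roy's Proposition 5.2 for short memories as well.

**Proposition 6.1.** *Let $p<\theta$, $q>\beta$ and*
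$$R_D<\rho:=\min\{\varphi(q)-\varphi(\beta),\ \varphi(\beta)-\varphi(\theta)\}.$$
*Then $\mu_\infty(\mathcal D)=0$ for every $\zeta\ge3$.*

*Proof.* For these beliefs, the proof of Lemma 3.3 needs only $\zeta\ge3$. So $\mathcal C$ and $\mathcal D$ are classes, and $r(\mathcal D,\mathcal C)\le R_D$. Every mistake on $\mathcal C$ costs at least $\rho$. Lemma 3.2 gives $W(\mathcal C)+\rho\le W(\mathcal D)+R_D$, so $\mathcal D$ does not minimize $W$. ∎

## 7. A discussion of beliefs about untried actions

Roy also considers players who expect an untried action to meet cooperation with probability $\omega\in(0,1)$. Then $p=\omega\beta+(1-\omega)\varepsilon$ and $q=\omega\alpha+(1-\omega)\theta$, and Theorem 5.1 applies.

Both $R_C$ and $R_D$ extend continuously to all $\omega$. The first vanishes only at $\omega=1/(1+g)$, and the second only at $\omega=l/(1+l)$. These points differ when $gl\ne1$. In every such dilemma, with long memory, beliefs just above or below $l/(1+l)$ give cooperation, and beliefs just above or below $1/(1+g)$ give defection. The signs of $p-\theta$ and $q-\beta$ determine the form of the two regimes, but they do not determine which regime is selected.

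## 8. Conclusion

With long but bounded memory, nearly rational logistic learners in a Prisoners' Dilemma either cooperate at almost all dates or defect at almost all dates. The comparison of $R_C$ with $R_D$ decides which. Other cycles of play can exist, but they carry no weight in the limit.

The result has three limits. It excludes the boundary cases $p=\theta$, $q=\beta$ and $R_C=R_D$. The threshold $\zeta_0$ depends on the game, the beliefs and the choice rule, and we have not estimated it. Below that threshold we have proved only Proposition 6.1, and a full classification for intermediate cognitive bounds remains open.
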